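# MINIMAX RATES FOR DIFFERENTIALLY PRIVATE SPARSE INVERSE COVARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the optimal Frobenius error for privately releasing the $\ell_1$-penalized inverse covariance matrix of $n$ points in the unit ball of $\mathbb R^d$. With penalty $\rho$, the bounds of Wang, Huai and Xu give worst-case errors of order $d^{7/2}/(n\epsilon\rho^2)$ under $\epsilon$-differential privacy and $d^3/(n\epsilon\rho^2)$ under $(\epsilon,\delta)$-differential privacy. We show that the correct numerator in both models is $d^2$ when $d\le1/\rho$. In higher dimensions the two rates separate, and the error eventually depends on $d$ at most logarithmically. We give an algorithm and a matching lower bound for each model. Under $(\epsilon,\delta)$-differential privacy we also reduce the dependence on the spectral norm of the solution from quadratic to linear, which is optimal.

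***Index Terms***— differential privacy, sparse inverse covariance estimation, minimax rates

## 1. INTRODUCTION

Sparse inverse covariance matrices describe conditional dependence among many variables, and they are often computed from personal records. Wang, Huai and Xu [21] introduced the problem of releasing such a matrix under differential privacy.

**Definition 1.** A dataset consists of $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|_2\le1$. Let $S=\frac1n\sum_ix_ix_i^T$ and
$$\Theta^*_\rho=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\langle S,\Theta\rangle+\rho\|\Theta\|_1\},\tag{1}$$
where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. The minimax error $\mathcal E_{\epsilon,\delta}$ is the infimum of all $\alpha$ such that some $(\epsilon,\delta)$-differentially private algorithm satisfies $\|\hat\Theta-\Theta^*_\rho\|_F\le\alpha$ with probability at least $9/10$ on every dataset.

The main results of [21], Theorems 3 and 6, solve (1) with a noisy $S$. With $K=\max\{\|\Theta^*_\rho\|_2,\|\hat\Theta\|_2\}$, their error bounds are
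$$O\Big(\frac{d^{3/2}K^2}{n\epsilon}\Big)\ \ (\delta=0),\qquad O\Big(\frac{dK^2\sqrt{\log(1/\delta)}}{n\epsilon}\Big)\ \ (\delta>0),\tag{2}$$
and $K$ is bounded there by $d/\rho$.

Throughout, $\rho,\epsilon\in(0,1]$, $n\epsilon\ge20$ and $0<\delta\le\epsilon/10$. All hidden constants are absolute. Put
$$k=\min\{d,1/\rho\},\qquad q=\min\{d,k^2,(n\epsilon\rho)^{2/3}\},\qquad h=\sqrt{\min\{d,n\epsilon\}}.$$

**Theorem 1.** The minimax errors satisfy
$$\mathcal E_{\epsilon,0}\approx\min\Big\{\frac k\rho,\frac{k^2+kq+h}{n\epsilon\rho^2}\Big\},\qquad\mathcal E_{\epsilon,\delta}\approx\min\Big\{\frac k\rho,\frac{k^2+h}{n\epsilon\rho^2}\Big\}.$$
The lower bounds hold up to a constant factor. The upper bounds hold up to factors $O(\log(ed)\log^4(ek))$ and $O(\sqrt{\log(ed)\log(1/\delta)})$, respectively.

**Table 1.** Worst-case error times $n\epsilon\rho^2$, for large $n$ and without logarithms.

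| | $\epsilon$-privacy | $(\epsilon,\delta)$-privacy |
|---|---|---|
| Previous upper bound (2) | $d^{7/2}$ | $d^3$ |
| Optimal, $d\le\rho^{-1}$ | $d^2$ | $d^2$ |
| Optimal, $\rho^{-1}\le d\le\rho^{-2}$ | $d/\rho$ | $\rho^{-2}$ |
| Optimal, $d\ge\rho^{-2}$ | $\rho^{-3}+\sqrt d$ | $\rho^{-2}+\sqrt d$ |

We first give an output perturbation method for $\epsilon$-privacy (Algorithm 1). We then give a covariance perturbation method for $(\epsilon,\delta)$-privacy (Algorithm 2), which adapts to $\|\Theta^*_\rho\|_2$. Both solve polylogarithmically many convex programs; as in [21], we assume exact solutions and real arithmetic. The lower bounds come last.

## 2. RELATED WORKS

The closest work is [21]. Its Wishart noise does not in fact give $\epsilon$-privacy, since the support of the noisy matrix depends on the data. The first bound in (2) is recovered by using the covariance mechanisms of [18, 7, 8]. These mechanisms, and that of [6] for $\delta>0$, also improve (2) for small $n$, but the resulting bounds keep the factor $K^2$ and a power of $d$. We know of no earlier lower bound for Definition 1.

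Su, Guo and Zhang [20] analyze the Gaussian mechanism of [21] against a population target. Private sparse covariance estimation has a polynomial cost in $d$ [15, 22]. Those results concern sub-Gaussian records of norm about $\sqrt d$, so they do not conflict with Theorem 1.

We borrow several techniques:

- The bound $\rho\|\Theta^*_\rho\|_1\le d$ and the block structure of (1) are standard [5, 16]. Stability estimates like Lemma 2 are used for private graph release in [10].
- Algorithm 1 uses iterative localization [2, 11] and the exponential mechanism [17] with a sparsity prior, in the spirit of [4]. Other pure-privacy mechanisms that exploit sparsity appear in [12, 3].
- Algorithm 2 uses projection [19] and noise shaped by a preliminary private estimate [14].
- The lower bounds use the private Assouad method [1] and packing [13].

The new ingredients are the decomposition in Lemma 1, the release of sparse increments along a regularization path, the analysis of Algorithm 2, and the hard instances.

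## 3. PRELIMINARIES

**Definition 2** ([9]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for every event $O$ whenever $D,D'$ differ in one record. The case $\delta=0$ is $\epsilon$-differential privacy.

We use composition, group privacy and two mechanisms from [9]. For a statistic of $\ell_1$-sensitivity $u$, Laplace noise of scale $u/\epsilon$ gives $\epsilon$-privacy. For $\ell_2$-sensitivity $u$ and $\epsilon<1$, Gaussian noise of standard deviation above $u\sqrt{2\log(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-privacy.

We rescale the problem. Let $T=1/\rho$ and $s=1/(n\epsilon\rho)$, so that $T/s=n\epsilon$. The matrix $A=S/\rho$ lies in $\mathcal K=\{A\succeq0:\operatorname{tr}A\le T\}$. Changing one record moves $A$ by at most $2\epsilon s$ in Frobenius norm, and its diagonal by at most $2\epsilon s$ in $\ell_1$. The norm $\|\cdot\|_\infty$ is entrywise.

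Let $\Theta(A)=\rho\Theta^*_\rho$ be the minimizer of $F_A(\Theta)=-\log\det\Theta+\langle A,\Theta\rangle+\|\Theta\|_1$. It is the unique $\Theta\succ0$ satisfying
$$\Theta^{-1}=A+Z,\qquad\|Z\|_\infty\le1,\qquad Z_{ij}=\operatorname{sign}\Theta_{ij}\ \text{ if }\Theta_{ij}\ne0.\tag{3}$$
Write $\Theta(A)=G(A)+R(A)$, where $G(A)=\operatorname{diag}(1/(1+A_{ii}))$. The map $G$ is 1-Lipschitz in each $A_{ii}\ge0$.

**Lemma 1.** Let $A\in\mathcal K$.

(a) $\|R(A)\|_1\le k$, $\|\Theta(A)-I\|_1\le2k$, and $I/(T+2)\preceq\Theta(A)\preceq(1+k)I$.

(b) $\Theta(A)$ has at most $9k^2$ nonzero off-diagonal entries. If row $i$ contains none, then row $i$ of $R(A)$ vanishes. Hence $R(A)$ has at most $18k^2$ nonzero entries.

*Proof.* Let $\Theta=\Theta(A)$ and $W=\Theta^{-1}$. By (3), $d=\langle A,\Theta\rangle+\|\Theta\|_1\ge\|\Theta\|_1$. Also $\Theta_{ii}\ge1/W_{ii}=G_{ii}$, with equality if row $i$ vanishes off the diagonal. Therefore
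$$\|R\|_1=\|\Theta\|_1-\operatorname{tr}G\le d-\operatorname{tr}G=\|I-G\|_1=\sum_i\frac{A_{ii}}{1+A_{ii}}\le k.$$
This gives the upper bounds in (a).

The eigenvalues $w_i$ of $W$ satisfy $\sum_i(w_i-1)^2/w_i=\operatorname{tr}W+\operatorname{tr}\Theta-2d\le T$. Thus $w_i\le T+2$ and $\|W-I\|_F^2\le T(T+2)\le3T^2$. It follows that $\|Z-I\|_F\le3T$. Each nonzero off-diagonal entry of $\Theta$ has $|Z_{ij}|=1$, so there are at most $\min\{9T^2,d^2\}\le9k^2$ of them. □

By (a), projecting any estimate onto $\{\Theta\succeq I/(T+2)\}$ makes it positive definite without increasing its error.

**Lemma 2.** For $\Theta,\Theta'\succ0$, let $\Delta=\Theta'-\Theta$ and $J=\langle\Theta^{-1}-\Theta'^{-1},\Delta\rangle$.

(a) If $A,A'$ are symmetric and $\Theta,\Theta'$ minimize $F_A,F_{A'}$ over the same convex set, then $J\le\langle A-A',\Delta\rangle$.

(b) If $\Theta,\Theta'\preceq M=\operatorname{diag}(M_i)$, then $\|\Delta\|_M^2:=\sum_{i,j}\Delta_{ij}^2/(M_iM_j)\le J$.

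(c) $\|\Theta^{-1/2}\Delta\Theta^{-1/2}\|_F\le\sqrt J+J$.

*Proof.* Optimality gives $\langle A-\Theta^{-1},\Delta\rangle+\|\Theta'\|_1-\|\Theta\|_1\ge0$. Adding the corresponding inequality for $\Theta'$ proves (a). For (b), write $J=\operatorname{tr}(\Theta^{-1}\Delta\Theta'^{-1}\Delta)$ and replace each inverse in turn by $M^{-1}$. For (c), let $X=\Theta^{-1/2}\Delta\Theta^{-1/2}$. Then $J=\operatorname{tr}(X^2(I+X)^{-1})\ge\|X\|_F^2/(1+\|X\|_F)$, and we solve for $\|X\|_F$. □

**Lemma 3.** Let $0\prec\Theta\preceq\kappa I$, and let $r_i(\Theta)$ be the $\ell_1$ norm of row $i$ of $\Theta-I$. Then $\Theta\preceq\operatorname{diag}(1+r_i)$ and $\Theta\preceq2\operatorname{diag}(\min\{\kappa,1+r_i\})$.

*Proof.* The first claim is diagonal dominance. For the second, split a vector as $v=v'+v''$ according to whether $1+r_i\le\kappa$, and use $v^T\Theta v\le2v'^T\Theta v'+2v''^T\Theta v''$. □

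## 4. OUTPUT PERTURBATION METHOD

In this section we release $G(A)$ and $R(A)$ separately. A quadratic penalty of weight $\mu$ reduces the sensitivity of $R(A)$ to order $\epsilon s/\mu$. We show that the bias it causes is nearly sparse, with support size proportional to $\mu$. Under $\epsilon$-privacy, the cost of a release is roughly sensitivity times support size. So we can remove the penalty in steps, at the same cost for every step.

We need a mechanism for nearly sparse vectors. Identify matrices with $\mathbb R^p$, where $p=d^2$. For $\tau>0$ put $w=1/(4\tau p^{3/2})$. Let $\Pi$ be the product measure whose factors are a unit mass at $0$ plus $w$ times Lebesgue measure. Let $\mathcal M_\tau(f)$ be a draw with $\Pi$-density proportional to $e^{-\|z-f\|_F/\tau}$.

**Lemma 4.** The densities of $\mathcal M_\tau(f)$ and $\mathcal M_\tau(f')$ have ratio at most $e^{2\|f-f'\|_F/\tau}$. For every $g$ with at most $m$ nonzero entries,
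$$\mathbb E\|\mathcal M_\tau(f)-f\|_F\le2\|f-g\|_F+2\tau(1+m\log(2d^3)).$$

*Proof.* The first claim follows from the triangle inequality. Let $Q(u)=\int e^{-\|z-f\|_F/u}d\Pi$. Since $\|\cdot\|_1/\sqrt p\le\|\cdot\|_F\le\|\cdot\|_1$, integrating each coordinate gives
$$Q(2\tau)\le(1+4w\tau\sqrt p)^p\le e,\qquad Q(\tau)\ge e^{-\|f-g\|_F/\tau}(2w\tau)^m.$$
By Jensen's inequality, the expected error is at most $2\tau\log(Q(2\tau)/Q(\tau))$. □

Sampling reduces to one dimension, because $e^{-|a|}=\mathbb Ee^{-a^2/(2u^2)}$ for $u\sim\mathcal N(0,1)$. Draw $u$ with density proportional to
$$e^{-u^2/2}\prod_i\big(e^{-f_i^2/(2\tau^2u^2)}+\sqrt{2\pi}\,w\tau|u|\big).$$
Then independently take $z_i=0$ or $z_i\sim\mathcal N(f_i,\tau^2u^2)$, with probabilities proportional to the two summands.

Let $\mathcal C=\{\Theta\succ0:\|\Theta-I\|_1\le2k\}$. For symmetric $Y$ and $0<\mu\le1$, define
$$R_\mu(A;Y)=\arg\min_{\Theta\in\mathcal C}\Big\{F_A(\Theta)+\frac\mu2\|\Theta-G(A)-Y\|_F^2\Big\}-G(A).$$

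**Algorithm 1** Multiscale Output Perturbation

**Input:** $A=S/\rho$ and the parameters $n,\rho,\epsilon$.

1. Let $\theta_0=2$ if $q=d$, and $\theta_0=5k$ otherwise. Let $L$ be the least integer with $2^L\theta_0\ge25k^2$. Put $\theta_l=2^l\theta_0$, $\mu_l=1/(400L^2\theta_l)$, $t_0=\max\{1,\lceil\log_2(1/s)\rceil\}$ and $Y_0=0$.
2. For $t=1,\dots,t_0$:
   - Compute $f_1=R_{\mu_1}(A;Y_{t-1})$ and $f_l=R_{\mu_l}(A;Y_{t-1})-R_{\mu_{l-1}}(A;Y_{t-1})$ for $2\le l\le L$.
   - Let $Y_t$ be the symmetric part of $\sum_{l=1}^L\mathcal M_{\tau_{t,l}}(f_l)$, where $\tau_{t,l}=96\cdot2^{t_0-t}Ls/\mu_l$.
3. Add independent Laplace noise of scale $4s$ to each $A_{ii}$. Let $a$ be a point of $\{a\ge0:\sum_ia_i\le T\}$ nearest to the result in $\ell_\infty$.
4. **Return** $\hat\Theta=(Y_{t_0}+\operatorname{diag}(1/(1+a_i)))/\rho$.

**Theorem 2** (Privacy). Algorithm 1 is $\epsilon$-differentially private.

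*Proof.* The minimizer defining $R_\mu$ is the proximal map of a data-independent closed convex function, evaluated at $G(A)+Y-A/\mu$. Proximal maps are nonexpansive, so
$$\|R_\mu(A;Y)-R_\mu(A';Y)\|_F\le(2+1/\mu)\|A-A'\|_F.$$
Given $Y_{t-1}$, the sensitivity of $f_l$ is therefore at most $12\epsilon s/\mu_l$. By Lemma 4, its release costs $\epsilon2^{t-t_0}/(4L)$. These costs sum to at most $\epsilon/2$, and Step 3 costs $\epsilon/2$. □

The error analysis rests on the following description of the bias.

**Lemma 5.** Let $x=\|Y-R(A)\|_F$ and $\Delta=R_\mu(A;Y)-R(A)$. Then $\Delta$ is within Frobenius distance $x\sqrt{\theta\mu}/2$ of a matrix with at most $\Lambda/\theta$ nonzero entries. Here one may take $\Lambda=80kd$ if $\theta\ge4$, $\Lambda=64k^2$ if $\theta\ge10k$, and $\Lambda=0$ if $\theta\ge25k^2$.

*Proof.* By Lemma 1, $\Theta=\Theta(A)$ minimizes $F_A$ over $\mathcal C$. The first-order condition shows that $\Theta'=\Theta+\Delta$ minimizes $F_{A'}$ over $\mathcal C$, where $A'=A+\mu(R_\mu-Y)$. Lemma 2(a) gives
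$$J\le\mu\langle Y-R(A)-\Delta,\Delta\rangle\le\mu x^2/4.$$
Let $M_i=1+r_i(\Theta)+r_i(\Theta')$. By Lemmas 3 and 2(b), the entries of $\Delta$ with $M_iM_j\le\theta$ have squared norm at most $\theta\mu x^2/4$.

It remains to count the other entries. Since $\sum_i(M_i-1)\le4k$, we have $M_i\le5k$ and $\sum_iM_i\le5d$. The set $H=\{i:M_i>2\}$ satisfies $\sum_{i\in H}M_i\le8k$. Consider the pairs with $M_iM_j>\theta$.

- If $\theta\ge4$, each has an index in $H$, so their products $M_iM_j$ sum to at most $80kd$.
- If $\theta\ge10k$, both indices lie in $H$, so the sum is at most $64k^2$.
- If $\theta\ge25k^2$, there are no such pairs.

Dividing the sum by $\theta$ bounds their number. □

**Theorem 3.** On every dataset, Algorithm 1 satisfies
$$\mathbb E\|\hat\Theta-\Theta^*_\rho\|_F=O\Big(\frac{\big(k(k+q)\log^4(ek)+h\big)\log(ed)}{n\epsilon\rho^2}\Big).$$

*Proof.* Take $\Lambda=80kd$ if $q=d$, and $\Lambda=64k^2$ otherwise. Then $\Lambda=O(k(k+q))$, and Lemma 5 applies with this $\Lambda$ to $\theta_1,\dots,\theta_L$. Also $\theta_l\le50k^2\le\Lambda$ and $L=O(\log(ek))$.

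We first approximate $R=R(A)$, to within a distance $v$, by a matrix with at most $m$ nonzero entries. If $q\in\{d,k^2\}$, take $m=18k^2$ and $v=0$. Otherwise $q=s^{-2/3}$, and we keep the $m=\lceil q\rceil$ largest entries, leaving $v\le\|R\|_1/\sqrt m\le kqs$. In every case,
$$\theta_1m=O(k(k+q)),\qquad v\le kqs.\tag{4}$$

Let $x_t=\|Y_t-R\|_F$, and condition on $Y_{t-1}$. By Lemma 5, $\Delta_l=R_{\mu_l}(A;Y_{t-1})-R$ is within $x_{t-1}/(40L)$ of a matrix with at most $\Lambda/\theta_l$ nonzero entries. Moreover $\|\Delta_L\|_F\le x_{t-1}/40$. Consequently:

- $f_1=R+\Delta_1$ is within $v+x_{t-1}/(40L)$ of a matrix with at most $m+\Lambda/\theta_1$ nonzero entries.
- For $l\ge2$, $f_l=\Delta_l-\Delta_{l-1}$ is within $x_{t-1}/(20L)$ of a matrix with at most $3\Lambda/\theta_l$ nonzero entries.

We have $\sum_lf_l=R+\Delta_L$ and $\tau_{t,l}=O(2^{t_0-t}L^3\theta_ls)$. Summing Lemma 4 over $l$ and using (4) gives
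$$\mathbb E[x_t\mid Y_{t-1}]\le\frac{x_{t-1}}4+2^{t_0-t}\alpha,\qquad\alpha=O\big(L^4k(k+q)s\log(ed)\big).$$
Since $x_0\le k$, we obtain $\mathbb Ex_{t_0}\le4^{-t_0}k+2\alpha\le ks+2\alpha$.

In Step 3, $\xi=\max_i|a_i-A_{ii}|$ is at most twice the largest noise magnitude, so $\mathbb E\xi=O(s\log(ed))$. The error in $G(A)$ is at most $\min\{\sqrt d\,\xi,\sqrt{2T\xi}\}$, whose expectation is $O(sh\log(ed))$. Dividing by $\rho$ completes the proof. □

## 5. COVARIANCE PERTURBATION METHOD

Under $(\epsilon,\delta)$-privacy, the term $kq$ can be removed. We perturb the covariance and solve (1). This is accurate enough outside a small block, which we release a second time with weighted noise.

**Algorithm 2** Corrected Covariance Perturbation

**Input:** $A=S/\rho$, the parameters $n,\rho,\epsilon,\delta$, and a failure probability $\delta'\in(0,1)$.

1. Put $\sigma=6s\sqrt{\log(2.5/\delta)}$ and $\xi=2\sigma\sqrt{2\log(4d^2/\delta')}$. Draw independent symmetric $N,N'$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries on and above the diagonal.
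2. Choose $\tilde A\in\mathcal K$ nearest to $A+N$ in $\|\cdot\|_\infty$, and let $\tilde\Theta=\Theta(\tilde A)$. If $k\xi>1/40$, **return** $\tilde\Theta/\rho$.
3. Put $\tilde\kappa=\max\{1,\|\tilde\Theta\|_2\}$, $M_i=4\min\{\tilde\kappa,1+r_i(\tilde\Theta)\}$ and $H=\{i:M_i>8\}$. Let $\Theta^M$ minimize $F_A$ over $0\prec\Theta\preceq M=\operatorname{diag}(M_i)$.
4. For $i,j\in H$, replace $\tilde\Theta_{ij}$ by $\Theta^M_{ij}+4\tilde\kappa\sqrt{M_iM_j}\,N'_{ij}$. **Return** the result divided by $\rho$.

**Theorem 4** (Privacy). Algorithm 2 is $(\epsilon,\delta)$-differentially private.

*Proof.* Releasing $A+N$ is $(\epsilon/2,\delta/2)$-private. Fix its value, which determines $M$ and $\tilde\kappa$. Let $\Delta$ be the change in $\Theta^M$ between neighboring datasets. Lemma 2 gives
$$\|\Delta\|_M^2\le2\epsilon s\|\Delta\|_F\le2\epsilon s\cdot4\tilde\kappa\|\Delta\|_M.$$
The matrix with entries $\Theta^M_{ij}/(4\tilde\kappa\sqrt{M_iM_j})$ therefore has sensitivity at most $2\epsilon s$. Hence Step 4 is also $(\epsilon/2,\delta/2)$-private. □

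**Theorem 5.** Let $\kappa=\max\{1,\rho\|\Theta^*_\rho\|_2\}$, which is at most $2k$. On every dataset, with probability at least $1-\delta'$, Algorithm 2 satisfies
$$\|\hat\Theta-\Theta^*_\rho\|_F=O\Big(\frac{(\kappa k+h)\sqrt{\log(1/\delta)\log(ed/\delta')}}{n\epsilon\rho^2}\Big).$$

*Proof.* With probability at least $1-\delta'$, both $\|N\|_\infty$ and $\|N'\|_\infty$ are at most $\xi/2$. Then $\|\tilde A-A\|_\infty\le\xi$. Write $\Theta=\Theta(A)$ and $\Delta=\Theta(\tilde A)-\Theta$. Lemmas 1 and 2(a) give $J\le\xi\|\Delta\|_1\le4k\xi$.

If $k\xi>1/40$, Lemma 2(c) gives $\|\Delta\|_F\le\kappa(\sqrt J+J)=O(\kappa k\xi)$, as required.

Otherwise $\sqrt J+J\le1/2$, so $\frac12\Theta\preceq\tilde\Theta\preceq\frac32\Theta$. By Lemma 3, $\Theta,\tilde\Theta\preceq M$, and hence $\Theta^M=\Theta$. Also $M_i\le4\tilde\kappa\le6\kappa$. For $i\in H$ we have $M_i\le8r_i(\tilde\Theta)$, so $\sum_{i\in H}M_i\le16k$. The output error on $H\times H$ is thus at most $6\kappa\cdot16k\cdot\xi/2$.

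It remains to bound $\Delta$ outside $H\times H$. Let $V$ index the rows in which $\Theta$ or $\tilde\Theta$ has a nonzero off-diagonal entry. Outside $V\times V$, Lemma 1(b) shows that $\Delta$ agrees with $G(\tilde A)-G(A)$. Its norm there is at most $\min\{\sqrt d\,\xi,\sqrt{2T\xi}\}=O(h\xi)$, because $\xi\ge s$.

Both solutions are block diagonal with respect to $V$. By (3), their blocks on $V$ minimize $F_{A_{VV}}$ and $F_{\tilde A_{VV}}$. The support $E$ of $\Delta_{VV}$ has at most $36k^2$ elements, and $M_iM_j\le48\kappa$ outside $H\times H$. Therefore
$$\sum_{(i,j)\in E}M_iM_j\le(16k)^2+36k^2\cdot48\kappa=O(\kappa k^2).$$
Applying Lemma 2 to these blocks, followed by Cauchy–Schwarz, gives
$$\|\Delta_{VV}\|_M^2\le\xi\|\Delta_{VV}\|_1\le O(\sqrt\kappa\,k\xi)\,\|\Delta_{VV}\|_M.$$
So the part of $\Delta_{VV}$ outside $H\times H$ has norm at most $\sqrt{48\kappa}\,\|\Delta_{VV}\|_M=O(\kappa k\xi)$. Add the three errors and divide by $\rho$. □

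**Remark 1.** If $d\ge1/\rho$, some $A_{ii}$ is at most 1, so $\rho K\ge\kappa/2$. Up to logarithms, Theorem 5 then replaces the factor $\kappa^2d$ in (2) by $\kappa/\rho+h$ on every dataset. The algorithm does not need to know $\kappa$.

**Remark 2.** When both $d$ and $K$ are small, (2) can be better than our bounds. It can be combined with the minimax guarantee by splitting the privacy budget. Let $\alpha$ be the worst-case error bound of our estimate, and project the other estimate onto the ball of radius $\alpha$ around ours. Whenever this ball contains $\Theta^*_\rho$, the error is at most the smaller of $2\alpha$ and the other estimate's error.

## 6. LOWER BOUNDS

We continue to work with $\Theta(A)$. A family of datasets *forces error* $\alpha$ if every private algorithm has error at least $\alpha$ with probability greater than $1/10$ on some member. Privacy means $(\epsilon,\delta)$-privacy, which includes $\epsilon$-privacy, unless we say otherwise.

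Write $[v]=vv^T$. A sum of at most $n/2$ such terms, of total trace at most $T/2$, is the matrix $A$ of a dataset. Indeed, a term of trace $u$ is supplied by $\lceil u/(\epsilon s)\rceil$ equal records, and the remaining records are zero. A term of trace at most $s/2$ uses at most $1/\epsilon$ records. On unused coordinates, $A=0$ and $\Theta(A)=I$.

Our instances have *hub* coordinates $H$ and *leaf* coordinates. Let $C\succ0$, let $\Gamma$ have one column $\beta_j$ for each leaf, and let $\nu_j>0$. Block inversion shows that
$$W=\begin{pmatrix}C&C\Gamma\\\Gamma^TC&\Gamma^TC\Gamma+\operatorname{diag}(\nu_j)\end{pmatrix}$$
is positive definite, that $W^{-1}$ has leaf block $\operatorname{diag}(1/\nu_j)$, and that
$$(W^{-1})_{HH}=C^{-1}+\sum_j[\beta_j]/\nu_j,\qquad(W^{-1})_{Hj}=-\beta_j/\nu_j.\tag{5}$$

**Lemma 6** (cf. [1]). Let datasets be indexed by $\omega\in\{\pm1\}^N$, so that flipping one bit changes at most $1/\epsilon$ records. Suppose there are distinct positions $(i_t,j_t)$ and numbers $c_t$ with $\omega_t(\Theta(A_\omega)_{i_tj_t}-c_t)\ge g>0$ for all $\omega,t$. Then the family forces error $g\sqrt{N/10}$.

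*Proof.* Guess $\omega_t$ by comparing the output entry with $c_t$. Group privacy for one flip has parameters at most $(1,0.18)$. For uniform $\omega$, each guess is therefore wrong with probability at least $0.82/(1+e)>0.2$. Error below $g\sqrt{N/10}$ implies fewer than $N/10$ wrong guesses. If that event had probability at least $0.9$ for every $\omega$, the expected fraction of wrong guesses would be at most $0.2$. □

**Lemma 7.** Datasets with $\kappa=1$ force error $\Omega(h\min\{s,1\})$.

*Proof.* For each $j\le\lfloor h^2\rfloor$, use $\lfloor1/\epsilon\rfloor$ records that all equal zero or all equal the $j$th unit vector. Then $\Theta(A)=G(A)$, and $A_{jj}$ is either zero or a fixed value in $[s/2,s]$. Apply Lemma 6. □

We first show that the dependence on $\kappa$ in Theorem 5 is optimal.

**Theorem 6.** Let $1\le\kappa_0\le k$ and $n\epsilon\rho\ge\kappa_0k$. For every $(\epsilon,\delta)$-private algorithm there is a dataset with $\kappa\le\kappa_0$ on which, with probability greater than $1/10$,
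$$\|\hat\Theta-\Theta^*_\rho\|_F=\Omega\Big(\frac{\kappa_0k+h}{n\epsilon\rho^2}\Big).$$

*Proof.* By Lemma 7, it suffices to force error $\Omega(\kappa_0ks)$ when $k\ge1200$. Put $m=\lfloor\min\{\kappa_0,k/1200\}\rfloor$ and $p=\lfloor k/(600m)\rfloor\ge2$.

Take $p$ hubs with unit vectors $u_i$. Give hub $i$ its own $m$ leaves, with indicator vector $\ell_i$. With $v_i=u_i+\ell_i/6$, set
$$A_0=\sum_i[2u_i+\ell_i]+\frac6p\Big[\sum_iv_i\Big]+\Big[\sum_iu_i\Big],\qquad W_0=6\sum_i[v_i]+\frac6p\Big[\sum_iv_i\Big]+\frac{11}6I_{\rm leaves}.$$
By (5), $\Theta_0=W_0^{-1}$ has hub block $(\frac16+\frac m{66})I-\frac1{12p}\mathbf1\mathbf1^T$ and leaf block $\frac6{11}I$. Its only other nonzero entries equal $-1/11$ and join a hub to its leaves. Row sums give $\|\Theta_0\|_2\le m$.

The matrix $Z_0=W_0-A_0$ has unit diagonal. It equals $-1$ between hubs and between a hub and its leaves, and $-5/6$ or $0$ elsewhere. Thus (3) holds.

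Now let $\lambda=100/m$ and $a=s/8$. For signs $\omega_{ij}$, $i<j\le p$, define
$$B=2I_{\rm leaves}+(\lambda-(p-1)a)I_H+a\sum_{i<j}[u_i-\omega_{ij}u_j].$$
Its hub block is $\lambda I-a\Xi$, where $\Xi$ is symmetric with entries $\omega_{ij}$ and zero diagonal. We have $ap/\lambda\le1/3$ and $\|\Xi^t\|_\infty\le p^{t-1}$. For hubs $i<j$, the Neumann series gives
$$\frac a{2\lambda^2}\le\omega_{ij}(B^{-1})_{ij}\le\frac{3a}{2\lambda^2}\le\frac1{12p},\tag{6}$$
where the last step uses $sm^2p\le s\kappa_0k\le1$. The hub block of $B^{-1}$ has norm at most $3/(2\lambda)\le m/66$. Hence $|B^{-1}|\le|\Theta_0|$ entrywise.

Duplicate every coordinate. With $U_\pm=[(1,\pm1)^T]$, we claim that
$$A=A_0\otimes U_++B\otimes U_-\quad\text{has}\quad\Theta(A)=\tfrac14(\Theta_0\otimes U_++B^{-1}\otimes U_-).$$
The matrix on the right has inverse $A+Z_0\otimes U_+$. Each of its nonzero entries has the sign of the corresponding entry of $\Theta_0$, so (3) proves the claim. In particular, $\kappa\le m\le\kappa_0$.

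The matrix $A$ uses at most $4pm\le d$ coordinates and has trace at most $230pm\le T/2$. It is a sum of at most $k^2/2\le n/2$ rank-one terms. Each sign affects one term, of trace $s/2$. By (6) and Lemma 6, the family forces error $\Omega(pa/\lambda^2)=\Omega(\kappa_0ks)$. □

The next construction covers all sample sizes and produces the term $kq$. Assume $m=\lfloor k/32\rfloor\ge10^4$. Take eight hubs, indexed by $z\in\{\pm1\}^3$, and define vectors supported on them by
$$\chi_0(z)=1,\qquad\chi_a(z)=z_a\ \ (a=1,2,3),\qquad\chi(z)=z_1z_2z_3.$$
These are orthogonal and have squared norm 8. Let $P$ project onto their orthogonal complement within the hub space. Take leaf groups $L_1,L_2,L_3$ of size $m$ and $L_0$ of size $b\le d/2$, with indicator vectors $\ell_a$. Let $y$ be supported on $L_0$ with entries $\pm\zeta$, and put $r=\zeta\sqrt b$. Define
$$A=P+\sum_{a=1}^3[2\chi_a+\ell_a]+\frac1\gamma[\chi_0+2\gamma\ell_0]+\Big(\frac12+\lambda-\lambda r\Big)[\chi]+\frac\lambda r[r\chi+y],\tag{7}$$
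omitting the last term if $b=0$.

**Lemma 8.** Suppose $100/m\le\lambda\le1$, $1/m\le\gamma\le10^{-3}$, $b\gamma\le m$, $0<\zeta\le\gamma$ and $\lambda r\le1/2$. Then (7) comes from a dataset, and $\Theta(A)=W^{-1}$ as in (5), with
$$C=P+\frac92\sum_{a=1}^3[\chi_a]+\frac1\gamma[\chi_0]+\lambda[\chi]$$
and the following leaf parameters:

- For $j\in L_a$ with $a\ge1$: $\beta_j=\chi_a/36$ and $\nu_j=16/9$.
- For $j\in L_0$: $\beta_j=(\gamma\chi_0+y_j\chi)/8$ and $\nu_j=\nu:=1+3\gamma-\lambda\zeta^2(1-1/r)\in[1,2]$.

*Proof.* The matrix (7) uses $8+3m+b\le d$ coordinates. It is a sum of at most nine positive semidefinite rank-one terms, and its trace is at most $112+15m\le T/2$. So it comes from a dataset. When $b>0$, we have $|\lambda\zeta^2(1-1/r)|\le\max\{\zeta^2,\zeta/\sqrt b\}\le\gamma$, which gives $\nu\in[1,2]$.

The stated parameters give
$$W=P+\frac92\sum_{a=1}^3\Big[\chi_a+\frac29\ell_a\Big]+\frac1\gamma[\chi_0+\gamma\ell_0]+\lambda[\chi+y]+\operatorname{diag}_{\rm leaves}(\nu_j).$$
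We check (3) for $Z=W-A$, one block at a time.

*Leaf block.* The diagonal is 1. Off-diagonal entries are $-7/9$ within $L_1,L_2,L_3$, at most $4\gamma$ in magnitude within $L_0$, and zero between groups. This suffices, since the leaf block of $W^{-1}$ is diagonal.

*Hub–leaf block.* We have $Z_{Hj}=-\chi_a$ for $j\in L_a$, $0\le a\le3$. This agrees with the sign of $-\beta_j$ on its support, because $|y_j|\le\gamma$.

*Hub block.* For hubs $z,z'$, put $u_a=z_az'_a$. Then
$$Z_{zz'}=\tfrac12(u_1+u_2+u_3-u_1u_2u_3)=\operatorname{sign}(u_1+u_2+u_3).$$
By (5), $64(W^{-1})_{zz'}$ equals $(\frac m{36}+\frac29)(u_1+u_2+u_3)$ plus a term of magnitude at most
$$64+\gamma+\frac1\lambda+4b\gamma^2\le65+\frac m{100}+\frac m{250}<\frac m{36}.$$
So the signs agree here too. □

**Lemma 9.** Let $k\ge32\cdot10^4$.

(a) Some family forces error $\Omega(\min\{k,k^2s\})$.

(b) Either $q=O(k)$, or some family forces error $\Omega(kqs)$ under $\epsilon$-privacy.

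*Proof.* (a) Take $b=0$ and $\gamma=10^{-3}$ in Lemma 8. Compare $\lambda=100/m$ with $\lambda'=\lambda+\min\{\lambda,s/16\}$. The two inputs differ by the additional term $(\lambda'-\lambda)[\chi]$, of trace at most $s/2$. A diagonal hub entry of the solution changes by
$$\frac1{64}\Big(\frac1\lambda-\frac1{\lambda'}\Big)=\Omega(\min\{m,m^2s\}).$$
Apply Lemma 6 with $N=1$.

(b) Let $b=\lfloor\min\{m^2,d/2,s^{-2/3}\}\rfloor$. If $b<1000m$, then $q=O(k)$. Otherwise $b=\Omega(q)$, and we take
$$\lambda=100/m,\qquad\gamma=m/b,\qquad\zeta=10^{-5}ms\sqrt b.$$
Since $b^{3/2}s\le1$, we have $\zeta\le\gamma$ and $\lambda r=bs/1000\le1/2$. Thus Lemma 8 applies.

Only the last term of (7) depends on the signs of $y$, and its trace is $9\lambda r$. Any two of these datasets therefore differ in at most $\lceil9b/(1000\epsilon)\rceil\le b/(100\epsilon)$ records.

By the Gilbert–Varshamov bound, there are at least $e^{b/8}$ sign vectors at pairwise Hamming distance at least $b/4$. For two of them, (5) shows that the hub–leaf blocks of the solutions are at distance
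$$\frac{\sqrt8\,\|y-y'\|_2}{8\nu}\ge\frac r6.$$
Suppose an $\epsilon$-private algorithm has error below $r/12$ with probability at least $0.9$ on all these datasets. On any one of them, group privacy gives probability at least $0.9e^{-b/100}$ to each of at least $e^{b/8}$ disjoint balls. This is impossible. Finally, $r=10^{-5}mbs=\Omega(kqs)$. □

*Proof of Theorem 1.* The constant output $I/\rho$ has error at most $2k/\rho$ by Lemma 1. The other upper bounds follow from Theorem 3 with Markov's inequality, and from Theorem 5 with $\kappa\le2k$.

For the lower bounds, multiply the claimed rates by $\rho$.

- If $k<32\cdot10^4$, both rates are $O(\min\{1,sh\})$, and Lemma 7 suffices.
- If $k\ge32\cdot10^4$ and $s\ge1/k$, Lemma 9(a) gives $\Omega(k)$.
- In the remaining case, Lemmas 7 and 9(a) give $\Omega((k^2+h)s)$. Under $\epsilon$-privacy, Lemma 9(b) supplies the term $kqs$ unless that term is already $O(k^2s)$. □

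**Remark 3.** The exact logarithmic factors remain open, as does the optimal dependence on $\kappa$ under $\epsilon$-privacy.
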